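# Active Preference Learning Beyond Pairs: Triples Are Harder Than Quadruples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users come from $r$ hidden populations. A learner shows each user at most $m$ of $K$ items and sees only whether something was clicked. For $m=2$, Bhargava, Ganti and Nowak bounded the number of trials needed to learn all click probabilities to accuracy $\epsilon$. Their bound grows at least as $Kr^3/\epsilon^2$ and depends on condition numbers and spectral gaps, and they left larger slates open. We give bounds for every fixed $m$ with no instance-dependent quantities. For triples, the minimax sample complexity is $Kr^{5/2}/\epsilon^2$ up to logarithms, when $K$ is large and $\epsilon$ is small. For every even $m$ the leading term is at most $Kr^2/\epsilon^2$, so triples are strictly harder than quadruples. The optimal exponent of $r$ tends to $2$ as $m$ grows.

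## 1 Introduction

We study how to learn the preferences of a mixed population by adaptive experiments. In each trial the learner presents a slate of items to a random user whose population is hidden. It is rewarded if the user likes at least one of them.

Consider, for example, a web page with three advertising slots. The three individually best advertisements may all appeal to the same users, so the value of a slate depends on how its items interact. There are about $K^3$ slates, and we want to evaluate all of them with a number of trials nearly linear in $K$.

For two slots, the R-PLANS algorithm of [1] completes the underlying symmetric positive semidefinite (SPSD) matrix to entrywise accuracy $\epsilon$. By Theorem 6.3 of [1], its Nyström step uses
$$\tilde O\Big(C_1K\max\Big\{\frac{r^{7/2}}{\epsilon},\frac{r^3}{\epsilon^2}\Big\}+C_2\frac{r^7}{\epsilon^2}\Big)$$
queries. Here $C_1,C_2\ge1$ involve the inverse of a selected submatrix and can be arbitrarily large. Selecting that submatrix has a further cost that depends on gaps between singular values. Our contributions are the following.

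1. We replace this guarantee by one that holds for every instance and every fixed slate size. This answers the question about larger slates raised in the conclusion of [1].
2. We determine the minimax rate for triples up to logarithms. The lower bound holds against all adaptive algorithms.
3. *We show that the cost is not monotone in the slate size.* A fourth slot lets the learner certify a fourth moment of its own error, and this saves a factor of about $\sqrt r$ or more.
4. For all $m\ge4$ we locate the exponent of $r$ to within $2/(m-1)$.

In the table, every entry is to be divided by $\epsilon^2$. The parameter ranges for the lower bounds are given in Section 7.

| Slate size $m$ | Upper bound, $\tilde O(\cdot)$ | Lower bound, $\Omega(\cdot)$ |
|---|---|---|
| $2$ | $Kr^{3/2}+r^3$ | $Kr^{3/2}/\log^2K$ |
| $3$ | $Kr^{5/2}+r^4$ | $Kr^{5/2}/\log^3K$ |
| even, $m\ge4$ | $Kr^2+r^{3m+1}$ | $Kr^{2-2/m}$ |
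| odd, $m\ge5$ | $Kr^{2+2/(m-1)}+r^{3m+1}$ | $Kr^2$ |

**Notation.** Let $p$ be the distribution of populations. For $f:[r]\to\mathbb R$, put $\langle f\rangle=\sum_kp_kf(k)$ and $\|f\|^2=\langle f^2\rangle$. Functions are multiplied pointwise. The Euclidean norm of a vector is $|c|$. Constants in $O$ and $\lesssim$ depend only on $m$, and $\tilde O$ also hides powers of $\log(Kr/\delta)$. Throughout, $\epsilon,\delta\in(0,1/2)$.

## 2 Related Work

The closest work is [1] and the related conference paper [2]. Later entrywise guarantees for Nyström and CUR methods assume known well-conditioned anchors [3] or incoherence [4], or depend on spikiness and the condition number [5]. A recent analysis of pivoted Cholesky with Bernoulli queries assumes that the pivots stay away from zero [6]. All of these concern matrices.

For tensors, adaptive sampling is studied in [7, 8]. Moment tensors and noisy entries are treated under incoherence in [9, 10]. Error bounds for cross approximation [11, 12] depend on choosing good interpolation sets. We know of no earlier result that gives the optimal dependence on the rank for noisy entrywise completion of arbitrary moment tensors, or that separates order three from order four.

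Several of our tools are borrowed. Our anchor selection uses the leave-one-out leverage argument of Cohen et al. [13], in a loop reminiscent of Clarkson's [14]. The score in Section 5 is a rescaled ridge leverage score [15, 16], and our first-order corrections follow the classical idea of one-step estimation. The lower bounds use Le Cam's method, moment matching, and a sorting argument from compressed sensing [17]. The new ingredients are the combination of two ridge scales in Section 5, the higher-moment certificate in Section 6, and the hard instances.

## 3 Model for preference learning with slates

A *slate* $w$ is a list of at most $m$ items from $[K]$. Slots may be left empty. Items may repeat, as in the diagonal queries of [1].

In each trial the learner chooses $w$, and a hidden population $k\sim p$ is drawn. Each displayed item $i$ is then liked independently with probability $1-a_i(k)$, where $a_i:[r]\to[0,1]$. The reward is $1$ if any item is liked. The learner knows $r$, but not $p$ or the $a_i$.

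One minus the reward is therefore a Bernoulli variable with mean
$$T(w)=\langle a_w\rangle,\qquad a_w=\prod_{i\in w}a_i .$$
An $\epsilon$-*completion* is an estimate with $|\hat T(w)-T(w)|\le\epsilon$ for all $w\in[K]^m$. Let $N_m(K,r,\epsilon)$ be the smallest query budget with which some adaptive algorithm returns an $\epsilon$-completion with probability at least $2/3$ on every instance.

## 4 Low rank structure in the model

All products $a_w$ lie in one $r$-dimensional space. We exploit this through the following notion. Given vectors $(x_i)_{i\in I}$ in dimension $D$, a list $S$ of indices *covers* $i$ if $x_i=\sum_{j\in S}c_jx_j$ for some $|c|\le1$. Members of $S$ are called *anchors*. The next procedure never sees the vectors themselves.

> **Algorithm 4.1: PEEL.** Start with $S$ empty and $J=I$. For at most $\lceil\log_2(8|I|/\delta)\rceil$ rounds, while $J\neq\emptyset$:
> 1. Append $4D$ independent uniform elements of $J$ to $S$.
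> 2. Apply a test to each $i\in J$, and delete the accepted indices from $J$.

**Lemma 4.1.** *The probability that no covered index is ever rejected, and yet $J$ is nonempty at the end, is at most $\delta/8$.*

All proofs are in the appendix. For a list $S$ of items we write $a_S(c)=\sum_{j\in S}c_ja_j$. Note that
$$\|a_S(c)\|_\infty\le\sqrt{|S|}\,|c|. \tag{1}$$
An approximation to $a_i$ can thus be accurate in $\|\cdot\|$ and still have size about $\sqrt r$ on a rare population. Such spikes are harmless for pairs, but they are the main difficulty for larger slates.

## 5 Algorithm for pairs and triples

Let $s=4r\lceil\log_2(8K/\delta)\rceil$, let $\tau\in(0,1)$, and put $n=\lceil40\sqrt s/\tau^2\rceil$. For a list $S$ with $|S|\le s$, define $W=(T(jj'))_{j,j'\in S}$, $b_i=(T(ij))_{j\in S}$, and
$$\rho_\lambda(i)=\min_c\ \|a_i-a_S(c)\|^2+\lambda|c|^2 .$$
We sample a symmetric estimate $\hat W$ with $\|\hat W-W\|_{\rm op}\le\tau/2$. For $\lambda\ge\tau$, put $G_\lambda=(\hat W+\frac32\lambda I)^{-1}$.

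A *row sample* $x$ estimates $b_i$ using $n$ fresh queries per coordinate. The function $a_S(G_\lambda x)$ is called a $\lambda$-*proxy* of $a_i$.

> **Algorithm 5.1: Corrected Peeled Nyström (CPN), for $m\in\{2,3\}$.** Set $\lambda=\epsilon/400$. Set $\tau=\lambda$ if $m=2$, and $\tau=\lambda/\sqrt s$ if $m=3$.
> 1. Run PEEL on the vectors $a_i$, with a fresh $\hat W$ in each round. Accept $i$ if the median of $\tilde O(1)$ independent copies of $Z=y-x^\top G_\tau x'$ is at most $3\tau$. Here $x,x'$ are independent row samples, and $y$ averages $n$ queries of $(i,i)$.
> 2. Using the final $S$ and $\hat W$, draw an independent $\tau$-proxy $f$ and $\lambda$-proxy $g$ for each item and each slot.
> 3. Query each slate in $[K]\times S^{m-1}$ a total of $\lceil\sqrt s/\lambda^2\rceil$ times. Query each slate in $S^m$ a total of $\lceil s/\lambda^2\rceil$ times.
> 4. For a target slate, index its functions by slot and put $P_{ll'}=f_la_{l'}+a_lf_{l'}-f_lf_{l'}$. Define
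> $$Q=P_{12}\quad(m=2),\qquad Q=g_1P_{23}+g_2P_{13}-g_1g_2a_3\quad(m=3).$$
> Expand $\langle Q\rangle$ in the anchors and substitute the averages from step 3.
> 5. Repeat steps 2–4 independently $\tilde O(1)$ times, and return entrywise medians.

### 5.1 Sample complexity of CPN

**Anchor selection.** The test certifies a small residual for every item. It never has to find a best column, so no gaps appear.

**Lemma 5.1.** *Step 1 uses $\tilde O((Ks^{3/2}+s^3)/\tau^2)$ queries. With probability at least $1-\delta/2$, every $\hat W$ has the required accuracy and the final list satisfies $\rho_\tau(i)\le4\tau$ for all $i$.*

**The corrected extension.** Proxies at a finer scale have smaller errors but noisier coefficients.

**Lemma 5.2.** *Condition on an outcome of step 1 as in Lemma 5.1, and let $\lambda\ge\tau$ be arbitrary. Then $\mathbb E|G_\lambda x|^2\le8+\sqrt s\,\tau^2/\lambda^2$. If $f,f'$ are independent $\lambda$-proxies of $a_i,a_{i'}$ and $g$ is a fixed function, then*
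$$\mathbb E\langle g(a_i-f)(a_{i'}-f')\rangle^2\le81\lambda^2\|g\|_\infty^2 .$$

**Theorem 5.3.** *For $m\in\{2,3\}$, CPN runs in polynomial time and returns an $\epsilon$-completion with probability at least $1-\delta$, using*
$$\tilde O\big((Kr^{m-1/2}+r^{m+1})/\epsilon^2\big)$$
*queries. For $m=2$ this holds for every SPSD matrix of rank at most $r$ with entries in $[0,1]$.*

## 6 Algorithm for larger slates

Let $m\ge4$, $q=\lfloor m/2\rfloor$ and $s=8r\lceil\log_2(8K^m/\delta)\rceil$. Put $\Lambda=1$ for even $m$ and $\Lambda=s^{1/(2q)}$ for odd $m$. For a small constant $c_0$, set
$$\tau=c_0\epsilon/\Lambda,\qquad \kappa=\tau(2\sqrt s)^{-m}.$$

We exclude spikes by fitting each item in the Bregman divergence of $\psi(x)=x^2+x^{2q}$:
$$F_i(c)=\langle\psi(a_S(c))\rangle-\sum_{j\in S}c_j\langle\psi'(a_i)a_j\rangle+\langle a_i\psi'(a_i)-\psi(a_i)\rangle. \tag{2}$$
The first term involves only anchors, so its cost is shared by all items. Only $O(s)$ entries of $T$ are specific to item $i$.

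The *core* is the set of items that occur in the anchor lists so far. Whenever it grows, we estimate $T$ on all slates of core items to within $\kappa/(4s^{m/2})$. Let $P$ be a polynomial of degree at most $m$ in the core items, with coefficient $\ell_1$ norm at most $4s^{m/2}$. We then have a *core estimate* of $\langle P\rangle$ with error at most $\kappa$. Every polynomial to which we apply a core estimate below is of this kind.

> **Algorithm 6.1: Bregman Peeled Nyström (BPN).**
> 1. Run PEEL on the vectors $(a_i,a_i^q)\in\mathbb R^{2r}$. To test $i$, estimate $F_i$ to within $\tau$ uniformly on the unit ball. Accept if some $|c|\le1$ has estimated $F_i(c)\le\tau$ and has core estimate of $\|a_S(c)^q-\sum_jc_ja_j^q\|^2$ at most $\kappa$. Record $f_i=a_S(c)$, and write $f_w=\prod_{i\in w}f_i$.
> 2. Write each element of $[K]^m$ as $(i,u,v)$, where $u$ has length $m-1-q$ and $v$ has length $q$. Run PEEL on these elements with the vectors $(a_u,a_v)$. For anchors $(i_j,u_j,v_j)$, put $U=\sum_jc_ja_{u_j}$ and $V=\sum_jc_ja_{v_j}$. Accept $(i,u,v)$, and record its $U,V$, if for some $|c|\le1$ the core estimates of
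> $$\|U-f_u\|^2,\qquad\|V-f_v\|^2,\qquad\text{and, for even }m,\quad\|f_i(U-f_u)\|^2$$
> are all at most $C_0\tau$. Here $C_0$ is a large constant.
> 3. Query every slate $(i,u_j,v_{j'})$ afresh $\tilde O(\epsilon^{-2})$ times. For each $(i,u,v)$, use these averages and a core estimate to estimate
> $$H(i,u,v)=\sum_{j,j'}c_jc_{j'}T(i,u_j,v_{j'})-\langle f_iUV\rangle .$$
> 4. Return the resulting estimate of $\langle f_w\rangle+\sum_{l=1}^mH(w^{(l)})$, where $w^{(l)}$ is $w$ with slot $l$ moved to the front.

### 6.1 Sample complexity of BPN

**Lemma 6.1.** *Suppose the estimates in step 1 have the stated accuracy. For every accepted item, $h_i=a_i-f_i$ satisfies*
$$\langle|h_i|^j\rangle\lesssim\tau\quad(2\le j\le2q),\qquad\langle|h_i|^m\rangle\lesssim\Lambda\tau .$$
*Moreover, $|h_i|\le3s^{1/(2q)}$ outside a set of populations of mass at most $2\kappa$.*

**Theorem 6.2.** *For every fixed $m\ge4$, BPN returns an $\epsilon$-completion with probability at least $1-\delta$, using*
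$$\tilde O\big((Kr^{\beta}+r^{3m+1})/\epsilon^2\big)$$
*queries. Here $\beta=2$ for even $m$, and $\beta=2+2/(m-1)$ for odd $m$.*

This theorem counts queries only. We do not analyze the running time of the tests. Minimizing an $\epsilon/2$-completion gives the following consequence.

**Corollary 6.3.** *Within the query bounds of Theorems 5.3 and 6.2, one can find, with probability at least $1-\delta$, a slate whose expected reward is within $\epsilon$ of the best.*

## 7 Lower bounds

**Theorem 7.1.** *There are absolute constants $c_1,r_0>0$ such that, if $r\ge r_0$, $r^{5/2}\le K\le e^{r^{1/5}}$ and $\epsilon\le c_1/\sqrt r$, then*
$$N_3(K,r,\epsilon)\gtrsim\frac{Kr^{5/2}}{\epsilon^2\log^3K},\qquad N_2(K,r,\epsilon)\gtrsim\frac{Kr^{3/2}}{\epsilon^2\log^2K}.$$

The proof plants an interaction of size $\epsilon$ among three items. On slates containing just one of them, the only trace is a change of order $\tau\approx\epsilon/\sqrt r$ in a diagonal second moment. A random mask then forces the learner to spend about $r^{3/2}/\tau^2$ queries per item to see this trace.

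**Theorem 7.2.** *Fix $m\ge3$. If $r$ is large enough, $K\ge2r$ and $\epsilon\le r^{-2}$, then*
$$N_m(K,r,\epsilon)\gtrsim Kr^{(m-1)/\lfloor m/2\rfloor}/\epsilon^2 .$$

Theorems 6.2 and 7.1 give the separation in the title.

**Corollary 7.3.** *For large $r$, $K=r^{11}$ and $\epsilon\le c_1/\sqrt r$, we have $N_3/N_4\ge\sqrt r/\operatorname{polylog}(r)$.*

An empty slot acts as an item with $a_i\equiv1$, so BPN with four slots can also complete all triples. The saving therefore remains when the fourth slot is used only for exploration.

## 8 Conclusions

For every fixed slate size, all click probabilities can be learned with a number of trials nearly linear in $K$ and with no spectral assumption. The exponent of $r$ is $3/2$ for pairs, $5/2$ for triples, and $2+O(1/m)$ in general. Its exact value for $m\ge4$ remains open, and we have not optimized the additive term $r^{3m+1}$. Our lower bounds concern completion, and finding a single good slate may be cheaper.

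## Appendix A: Preliminaries

Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use the following standard facts.

- **(F1)** If each of $n$ independent estimates lies in a given interval with probability at least $3/4$, their median does so with probability at least $1-e^{-n/8}$.
- **(F2)** Suppose a symmetric $s\times s$ matrix has independent entries on and above the diagonal, each a centered average of $n$ independent Bernoulli variables. With probability at least $1-\delta$, its operator norm is $O(\sqrt{(s+\log(1/\delta))/n})$ [18, Corollary 4.4.8].
- **(F3)** The singular values of a $d\times k$ matrix with independent $N(0,1/d)$ entries, $k\le d$, lie within $\sqrt{k/d}+x$ of $1$ with probability at least $1-2e^{-dx^2/2}$ [19, Theorem II.13].
- **(F4)** Consider two Bernoulli oracles with means bounded away from $0$ and $1$. By the chain rule, the KL divergence between the transcripts of an adaptive algorithm is at most a constant times the expected sum, under the first oracle, of the squared differences of the queried means.

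We also need a lemma on adaptive testing with a Gaussian nuisance parameter.

**Lemma A.1.** *Let $X$ and $Y$ be independent standard Gaussian vectors, with $Y\in\mathbb R^D$. A deterministic procedure adaptively chooses $(x_i,y_i)$ for $i\le n$, and observes*
$$o_i=\langle x_i,X\rangle+\chi\langle y_i,Y\rangle+Z_i,$$
*where the $Z_i$ are independent standard normals. Suppose that for every possible sequence of choices and every unit vector $y$,*
$$\min_x\ |x|^2+\sum_i(\langle y_i,y\rangle-\langle x_i,x\rangle)^2\le\nu. \tag{3}$$
*Then the laws $P_\chi$ of the observations satisfy $\mathrm{KL}(P_0\|P_1)\le D\nu^2/2$.*

*Proof.* Fix $o$, which determines all choices. Let $\mathbf X,\mathbf Y$ have rows $x_i,y_i$, and let $LL^\top=I+\mathbf X\mathbf X^\top$ be the Cholesky factorization. Given $Y$, integrating out $X$ shows that the density at $o$ equals the $N(\chi\mathbf YY,LL^\top)$ density at $o$. The same holds for each prefix of $o$.

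Put $e=L^{-1}o$, and let $w_i$ be row $i$ of $L^{-1}\mathbf Y$. Then $w_i$ is determined by $o_1,\dots,o_{i-1}$, and under $P_0$ the variable $e_i$ is standard normal given this past. Put $R=\sum_ie_iw_i$ and $J=\sum_iw_iw_i^\top$, so that $\mathbb E_0|R|^2=\mathbb E_0\operatorname{tr}J$.

The minimum in (3) equals $y^\top\mathbf Y^\top(LL^\top)^{-1}\mathbf Yy=y^\top Jy$, so $J\preceq\nu I$. Integrating out $Y$ gives
$$\frac{dP_1}{dP_0}=\det(I+J)^{-1/2}\exp\big(\tfrac12R^\top(I+J)^{-1}R\big).$$
Hence
$$2\,\mathrm{KL}(P_0\|P_1)\le\mathbb E_0\Big[\operatorname{tr}J-\frac{|R|^2}{1+\nu}\Big]\le\nu\,\mathbb E_0\operatorname{tr}J\le D\nu^2.\qquad∎$$

## Appendix B: Proof of Lemma 4.1

Take any $4D+1$ vectors in dimension $D$ as the columns of a matrix, and let $H$ be the orthogonal projection onto its row space. Then $x_i=\sum_jH_{ji}x_j$. If $H_{ii}\le1/2$, the other columns cover $i$, because the coefficients $H_{ji}/(1-H_{ii})$, $j\ne i$, have squared norm $H_{ii}/(1-H_{ii})\le1$. Since $\operatorname{tr}H\le D$, at most $2D$ columns are uncovered.

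By exchangeability, a uniform element of $J$ is left uncovered by $4D$ independent draws with probability below $1/2$. Consider $|J|$ times the indicator that no covered index has yet been rejected. Its expectation at least halves in each round, so it ends at most $\delta/8$. Markov's inequality finishes the proof. ∎

## Appendix C: Sample complexity of CPN

If $\|\hat W-W\|_{\rm op}\le\tau/2$ and $\lambda\ge\tau$, then $G_\lambda=(W+\Delta)^{-1}$ with $\lambda I\preceq\Delta\preceq2\lambda I$. The vector $c=G_\lambda b_i$ minimizes $\|a_i-a_S(c)\|^2+c^\top\Delta c$. The minimum value $\rho$ satisfies
$$\rho=T(ii)-b_i^\top G_\lambda b_i\in[\rho_\lambda(i),2\rho_\lambda(i)],\qquad|c|^2\le\rho/\lambda,\qquad\|a_i-a_S(c)\|^2\le\rho. \tag{4}$$
Also $\|G_\lambda\|_F^2\le s/\lambda^2$, and a row sample has covariance at most $I/n$.

**Proof of Lemma 5.1.** By (F2), $\tilde O(s/\tau^2)$ queries per entry make every $\hat W$ accurate, except with probability $\delta/8$. Each test uses $\tilde O(sn)$ queries. This gives the query bound.

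Apply (4) with $\lambda=\tau$. The statistic $Z$ has mean $\rho$, and its linear and bilinear noise terms are uncorrelated. Therefore
$$\operatorname{Var}Z\le\frac1n+\frac{2\rho}{\tau n}+\frac{s}{\tau^2n^2}\le\frac{\tau^2+\tau\rho}{20}.$$
A covered item has $\rho\le2\tau$, so Chebyshev's inequality gives $\Pr(Z>3\tau)\le3/20$. If $\rho_\tau(i)>4\tau$, then $\rho>4\tau$ and $\rho-3\tau>\rho/4$, so $\Pr(Z\le3\tau)\le1/4$.

By (F1), except with probability $\delta/8$, all covered items are accepted and all accepted items have $\rho_\tau(i)\le4\tau$. Adding anchors cannot increase $\rho_\tau$. Lemma 4.1 completes the proof. ∎

**Proof of Lemma 5.2.** We have $\rho_\lambda(i)\le(\lambda/\tau)\rho_\tau(i)\le4\lambda$, so $\rho\le8\lambda$ in (4). Thus $\mathbb E|G_\lambda x|^2\le8+s/(\lambda^2n)$, which gives the first claim.

Let $A$ be the map $c\mapsto a_S(c)$ into $L^2(p)$. Since $A^*A=W\preceq G_\lambda^{-1}$, the covariance operator of $f$ is at most
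$$AG_\lambda^2A^*/n\preceq AG_\lambda A^*/(n\lambda)\preceq I/(n\lambda).$$
The second-moment operator $\Sigma$ of $a_i-f$ therefore has $\|\Sigma\|_F\le8\lambda+\sqrt r/(n\lambda)\le9\lambda$. The same holds for the operator $\Sigma'$ of $a_{i'}-f'$. If $D_g$ denotes multiplication by $g$, the expectation in the lemma equals $\operatorname{tr}(\Sigma D_g\Sigma'D_g)$, which is at most $81\lambda^2\|g\|_\infty^2$. ∎

**Proof of Theorem 5.3.** Let $m=3$, and condition on the event of Lemma 5.1. By Lemma 5.2, the coefficient vectors of $g_l$ and $f_l$ have mean squared norm at most $9$ and $9\sqrt s$, respectively. By (1), $\mathbb E\|g_l\|_\infty^2\le9s$. Direct expansion gives
$$a_1a_2a_3-Q=(a_1-g_1)(a_2-g_2)a_3+g_1(a_2-f_2)(a_3-f_3)+g_2(a_1-f_1)(a_3-f_3).$$
Apply $\langle\cdot\rangle$. By Lemma 5.2 and independence, the three terms have root mean square (RMS) at most $9\lambda$, $27\tau\sqrt s$ and $27\tau\sqrt s$. These sum to $63\lambda$.

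It remains to bound the noise from step 3. Given the proxies, the estimate of each of the seven terms of $Q$ is unbiased. Its variance is at most the product of the squared coefficient norms, divided by the number of queries per entry.

- Five terms contain two proxies, at most one of which is an $f$. Each has RMS noise at most $9\lambda$.
- Two terms contain one $g$ and two $f$'s. Each has RMS noise at most $27\lambda$.

The total RMS error is at most $162\lambda<\epsilon/2$. Each entry is thus $\epsilon$-accurate with probability at least $3/4$. By (F1) and a union bound, all medians are accurate except with probability $\delta/2$. The query count is $\tilde O((Ks^{5/2}+s^4)/\lambda^2)$.

For $m=2$, the remainder $\langle(a_1-f_1)(a_2-f_2)\rangle$ has RMS at most $9\lambda$. The three noise terms have RMS at most $3\lambda$, $3\lambda$ and $9\lambda$. The query count is $\tilde O((Ks^{3/2}+s^3)/\lambda^2)$. This case uses only inner products in an $r$-dimensional space, so it applies to any SPSD matrix as stated. ∎

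## Appendix D: Sample complexity of BPN

**Proof of Lemma 6.1.** For real $x$ and $h$, Taylor's formula gives
$$\psi(x+h)-\psi(x)-\psi'(x)h=h^2+2q(2q-1)h^2\int_0^1(1-\theta)(x+\theta h)^{2q-2}d\theta\gtrsim h^2+h^{2q}.$$
The last step uses $\min_{z\in\mathbb R}\int_0^1(1-\theta)(z+\theta)^{2q-2}d\theta>0$. Acceptance implies $F_i(c)\le2\tau$, so $\langle h_i^2+h_i^{2q}\rangle\lesssim\tau$. This bounds all moments of order between $2$ and $2q$.

Acceptance also implies $\|f_i^q-\sum_jc_ja_j^q\|^2\le2\kappa$. Since $|\sum_jc_ja_j^q|\le\sqrt s$, the set where $|f_i|^q>\sqrt s+1$ has mass at most $2\kappa$. Outside this set $|h_i|\le3s^{1/(2q)}$, and everywhere $|h_i|\le2\sqrt s$. For odd $m=2q+1$ it follows that
$$\langle|h_i|^m\rangle\le3\Lambda\langle h_i^{2q}\rangle+2\kappa(2\sqrt s)^m\lesssim\Lambda\tau.\qquad∎$$

**Proof of Theorem 6.2.**

*Queries.* The core has $O(s)$ items. Its estimates cost $\tilde O(s^{2m}/\kappa^2)=\tilde O(r^{3m+1}/\epsilon^2)$ queries.

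In (2), the core estimate of the first term has error at most $\kappa\le\tau/3$. We estimate each $\langle\psi'(a_i)a_j\rangle$ to within $\tau/(3\sqrt s)$, and the last term to within $\tau/3$. This gives uniform accuracy $\tau$ on the unit ball. It costs $\tilde O(s^2/\tau^2)$ queries per item, on slates of size at most $2q$.

In step 3 the coefficients are fixed before sampling, and $\sum_{j,j'}c_j^2c_{j'}^2\le1$. By Hoeffding's inequality, $\tilde O(Ks^2/\epsilon^2)$ queries make all $K^m$ sums accurate to within $c_0\epsilon$. Since $s^2\Lambda^2=s^\beta$, the total is as claimed. Choose the logarithmic factors so that all estimates are accurate except with probability $\delta/2$, and work on this event.

*Both runs of PEEL finish.* In step 1, covering coefficients make both tested quantities zero, so covered items are accepted. By Lemma 6.1 and Hölder's inequality,
$$\langle|h_{i_1}\cdots h_{i_j}|\rangle\lesssim\tau\quad(2\le j\le2q),\qquad\langle|h_{i_1}\cdots h_{i_m}|\rangle\lesssim\Lambda\tau. \tag{5}$$
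In step 2, covering coefficients give $U=a_u$ and $V=a_v$. Substitute $f=a-h$ into the tested quantities. Each resulting monomial has between $2$ and $2q$ factors $h$, and its other factors lie in $[0,1]$. By (5) these quantities are $O(\tau)$, so covered elements are accepted when $C_0$ is large enough. By Lemma 4.1, both runs finish except with probability $\delta/4$.

*Error.* Expanding $f_w=\prod_{i\in w}(a_i-h_i)$ and applying (5) gives
$$T(w)=\langle f_w\rangle+\sum_{l=1}^m\Big\langle h_{w_l}\prod_{l'\ne l}a_{w_{l'}}\Big\rangle+O(\Lambda\tau). \tag{6}$$
Fix $(i,u,v)$, and put $e=U-a_u$ and $e'=V-a_v$. Acceptance, the bounds just proved and the triangle inequality give $\|e\|^2,\|e'\|^2\lesssim\tau$. For even $m$ they also give $\|f_ie\|^2\lesssim\tau$. Since $H(i,u,v)=\langle h_iUV\rangle$,
$$H(i,u,v)-\langle h_ia_ua_v\rangle=\langle h_iea_v\rangle+\langle h_ia_ue'\rangle+\langle h_iee'\rangle .$$
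The first two terms are $O(\tau)$ by Cauchy–Schwarz. For even $m$ so is the third, because $\|h_ie\|\le\|e\|+\|f_ie\|$. For odd $m$, use $|e|,|e'|\le2\sqrt s$ and the last part of Lemma 6.1:
$$|\langle h_iee'\rangle|\le3\Lambda\|e\|\|e'\|+2\kappa(2\sqrt s)^3\lesssim\Lambda\tau .$$
By (6), the output has error $O(c_0\epsilon)$, with an implied constant independent of $c_0$. Taking $c_0$ small finishes the proof. ∎

## Appendix E: Proof of Theorem 7.1

We treat $m=3$ first. Below, $o(1)$ refers to $r\to\infty$, uniformly over the stated range. Set
$$d=\lfloor r/8\rfloor,\quad\ell=\log K,\quad\mu=3\sqrt{\ell/d},\quad t=\frac1{2\mu},\quad\eta=2\cdot10^4\epsilon,\quad\tau=\frac{4\eta}t,\quad\Gamma=100\tau d^{1/4}.$$
Then $d^{1/4}\mu=o(1)$ and $\Gamma\ell=o(1)$. For small $c_1$ we also have $\eta t\le1/100$.

All our instances have $a_i=\frac12+z_i/20$, with $|z_i|\le3$ and $\langle z_i\rangle=0$. Writing $M_{ij}=\langle z_iz_j\rangle$ and $M_{ijk}=\langle z_iz_jz_k\rangle$, we get
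$$T(i)=\frac12,\qquad T(ij)=\frac14+\frac{M_{ij}}{400},\qquad T(ijk)=\frac18+\frac{M_{ij}+M_{ik}+M_{jk}}{800}+\frac{M_{ijk}}{8000}. \tag{7}$$
We build the instances from groups of populations, whose contributions to the moments add. Unused mass goes to one population with $z\equiv0$.

### The null instance

By Hoeffding's inequality and a union bound, there are $\theta_i\in\{\pm d^{-1/2}\}^d$ with $|\langle\theta_i,\theta_j\rangle|\le\mu$ for all $i\ne j$. The *base* consists of $2d$ equally weighted populations of total mass $1/4$, on which $z_i=\pm\sqrt d\,\theta_i(k)$, $k\in[d]$. It contributes $\langle\theta_i,\theta_j\rangle/4$ to $M_{ij}$ and nothing to odd moments.

Draw independent $\zeta_i,\xi_i\sim N(0,I_d/d)$. Let $k_0=\lfloor c_2d/\ell\rfloor$ for a small constant $c_2$. Let $\mathcal G$ be the event that, in each of these two families:

- all coordinates, all inner products of distinct vectors, and all deviations of squared norms from $1$ are at most $C\mu$ in absolute value;
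- every set of at most $k_0$ vectors has singular values in $[1/2,2]$.

For a large constant $C$, Gaussian tail bounds, Bernstein's inequality and (F3) give $\Pr(\mathcal G)=1-o(1)$. We condition on $\mathcal G$.

Put $v_i=(\sqrt\Gamma\zeta_i,\sqrt\tau\lambda_i\xi_i)$, with $\lambda_i>0$ chosen so that $|v_i|^2=\Gamma+\tau$. Then $\lambda_i=1+O(d^{1/4}\mu)$. The *mask* consists of $4d$ equally weighted populations of total mass $1/4$, on which $z_i=\pm\sqrt{8d}\,v_i(k)$, $k\in[2d]$. These values are $O(\sqrt{\Gamma\ell})=o(1)$. The mask contributes $\langle v_i,v_j\rangle$ to $M_{ij}$ and nothing to odd moments. The null instance consists of the base and the mask.

### The planted instance

Fix a set $A$ of three items. Let $\beta_i=B\theta_i\in\mathbb R^A$ be the coefficients of the projection of $\theta_i$ onto the span of $(\theta_l)_{l\in A}$. Near-orthogonality gives $\|B\|_{\rm op}^2\le2$, and $\|\beta_j\|_1\le6\mu=3/t$ for $j\notin A$. For $l\in A$, $\beta_l$ is the coordinate vector $e_l$.

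Put $b_\pm=(t^{-1}\pm t^{-2})/2$. Define a measure on pairs $(\alpha,\gamma)$ with four atoms:

| $(\alpha,\gamma)$ | $(t,0)$ | $(-1,-1)$ | $(1,1+b_+)$ | $(-1,-1+b_-)$ |
|---|---|---|---|---|
| mass | $\eta/t^3$ | $\eta$ | $\eta t$ | $\eta t$ |

Its total mass and $g=\int\alpha^2$ are both at most $4\eta t\le1/25$. Direct calculation gives
$$\int\alpha^3=\int\alpha^2\gamma=\int\alpha(\gamma-\alpha)=0,\qquad\int(\gamma-\alpha)^2\le\frac\tau2, \tag{8}$$
$$\eta\le\int\alpha\gamma^2\le2\eta,\qquad2\eta\le\int\gamma^3\le6\eta. \tag{9}$$
Split each atom equally among the four sign vectors $\sigma\in\{\pm1\}^A$ with product $1$. On these sixteen *gadget* populations, put $z_l=\gamma\sigma_l$ for $l\in A$ and $z_j=\alpha\langle\beta_j,\sigma\rangle$ for $j\notin A$. All these values lie in $[-3,3]$.

The signs are centered and pairwise independent. A product of three of them has mean $1$ if the indices are distinct, and mean $0$ otherwise. By (8) and (9), the gadget therefore has the following effects.

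- It contributes $g\langle\beta_i,\beta_j\rangle$ to every $M_{ij}$, plus an excess $\int(\gamma-\alpha)^2\le\tau/2$ to $M_{ll}$ for $l\in A$.
- Its third moments vanish unless two distinct members of $A$ occur.
- All its third moments are $O(\eta)$, and the one indexed by $A$ is at least $2\eta$.

We now cancel its second moments. In the base, replace $\theta_i$ by $\phi_i=(I-4gB^\top B)^{1/2}\theta_i$. This subtracts exactly $g\langle\beta_i,\beta_j\rangle$ from $M_{ij}$. The difference $\phi_i-\theta_i$ has norm at most $8g$ and lies in the span of $(\theta_l)_{l\in A}$. Its coefficients in that basis have $\ell_1$ norm at most $20g$, so $\sqrt d\|\phi_i\|_\infty\le2$.

In the mask, replace $v_l$ by $(\sqrt\Gamma\zeta_l,0)$ for $l\in A$. This lowers $M_{ll}$ by $(1+o(1))\tau$, which is more than the excess. Restore $M_{ll}$ exactly with two populations of equal mass on which $z_l=\pm1$ and all other $z_i$ vanish.

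The planted instance has at most $6d+23\le r$ populations, and the assigned masses sum to less than $1$. In both instances,
$$M_{ii}=\tfrac14+\Gamma+\tau,\qquad M_{ij}=\tfrac14\langle\theta_i,\theta_j\rangle+\langle v_i,v_j\rangle\quad(i\ne j), \tag{10}$$
with the respective mask vectors.

### Reduction to a test with few relevant queries

Suppose an algorithm succeeds with budget $N\le c_3Kd^{3/2}/(\tau^2\ell^2)$, where $c_3$ is a small constant. Put $n_1=900N/K$ and $n_2=3600N/K^2$.

A uniformly random $A$ meets a fixed slate with probability at most $9/K$. It shares two distinct items with that slate with probability at most $36/K^2$. The null instance does not depend on $A$. By Markov's inequality, we can therefore fix $A$ so that, with null probability at least $0.98$, there are at most $n_1$ queries of the first kind and at most $n_2$ of the second.

Off-diagonal mask terms are $O(\Gamma\mu)=o(\epsilon)$. So there is a deterministic number $T^\circ$ such that $T(A)=T^\circ+o(\epsilon)$ in the null instance and $T(A)\ge T^\circ+5\epsilon-o(\epsilon)$ in the planted one.

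Stop the algorithm just before it would exceed either cap. Declare "planted" if it was stopped or if $\hat T(A)>T^\circ+2.5\epsilon$. This happens with probability at least $2/3$ in the planted case, and at most $1/3+0.02$ in the null case. The stopped transcripts, including the algorithm's internal randomness, thus have total variation distance above $0.3$. We show that this is impossible.

### Reduction to Gaussian observations

Let $\chi=1$ for the null instance and $\chi=0$ for the planted one. For $l\in A$ and $j\notin A$, put
$$Y_{lj}=\Gamma\langle\zeta_l,\zeta_j\rangle+\chi\tau\lambda_j\langle\xi_l,\xi_j\rangle .$$
Consider a simulator that knows $A$ and the mask vectors outside $A$. It answers a query with a coin whose bias is given by (7) and (10), with three changes:

- Third moments are set to zero.
- Mask terms between distinct members of $A$ are dropped.
- Each occurrence of $\langle v_l,v_j\rangle$ is replaced by $\sqrt{\pi/2}\,\operatorname{sign}(Y_{lj}+Z)$, with a fresh standard normal $Z$.

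It uses at most $2n_1$ observations $Y_{lj}+Z$. All real and simulated biases lie in $[0.1,0.6]$.

The rescaled sign has mean $Y_{lj}+O(|Y_{lj}|^3)$. On $\mathcal G$, both this cubic error and the error from omitting $\lambda_l$ are $O(\Gamma\mu^2)$. Hence the real and simulated means agree on slates that avoid $A$. They differ by $O(\Gamma\mu^2)$ on slates with exactly one distinct member of $A$, and by $O(\epsilon)$ on the rest.

By (F4), for each fixed mask and each hypothesis, the real and simulated stopped transcripts have divergence
$$O(n_1\Gamma^2\mu^4+n_2\epsilon^2)=O(c_3).$$
Here we used $K\ge r^{5/2}$. For small $c_3$, their total variation distance is at most $0.05$.

Finally, in the simulation, condition only on the requirements of $\mathcal G$ for items outside $A$. This changes the laws by $o(1)$ in total variation, and it makes the vectors of $A$ independent Gaussians.

### The Gaussian observations do not reveal $\chi$

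Fix the vectors outside $A$ and all auxiliary randomness. Apply Lemma A.1 with $X=\sqrt d(\zeta_l)_{l\in A}$, $Y=\sqrt d(\xi_l)_{l\in A}$ and $D=3d$. An observation of the pair $(l,j)$ corresponds to the vectors
$$\Gamma d^{-1/2}\,e_l\otimes\zeta_j\qquad\text{and}\qquad\tau\lambda_jd^{-1/2}\,e_l\otimes\xi_j .$$
Pad with zero vectors to make the number of observations fixed.

To check (3), fix a unit vector $y$. Sort the distinct observed pairs by decreasing multiplicity, and split them into blocks of size $k_0$. By the singular value bounds and $\lambda_j\le2$, some $x$ with $|x|\le8\tau/\Gamma$ makes every residual in the first block zero.

In any later block, the squared residuals of the distinct pairs sum to at most $(4\tau+16\tau)^2/d$. Each multiplicity there is at most the average multiplicity in the preceding block. These averages sum to at most $2n_1/k_0$. So the left side of (3) is at most
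$$\frac{64\tau^2}{\Gamma^2}+\frac{800n_1\tau^2}{k_0d}\le\frac{0.02}{\sqrt d}$$
for small $c_3$.

Lemma A.1 and Pinsker's inequality bound the distance between the two simulations by $0.02$. The real stopped transcripts are then within $0.12+o(1)$ of each other, a contradiction. Since $\tau^2\asymp\epsilon^2\ell/d$, the bound on $N_3$ follows.

### Pairs

For $m=2$, let $A$ be a pair, and take $\tau=4000\epsilon$ and $\Gamma=100\tau d^{1/4}$. Leave the base unchanged. Replace the gadget by two populations of mass $\tau/4$ each, with $z_l=z_{l'}=\pm1$ on $A=\{l,l'\}$ and zero elsewhere. This adds $\tau/2$ to each planted diagonal moment and $5\epsilon$ to $T(A)$.

We still have $\Gamma\ell=o(1)$ and $\Gamma\mu=o(\epsilon)$. The simulator omits the extra term in $M_{ll'}$, which is an $O(\epsilon)$ change on the slate $A$. The rest of the argument is unchanged and gives $N_2\gtrsim Kd^{3/2}/(\tau^2\ell^2)$. ∎

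## Appendix F: Proof of Theorem 7.2

Let $q=\lfloor m/2\rfloor$. Take the largest $n$ for which at most $r-2^{m-1}$ vectors $\omega\in\{0,\pm1\}^n$ have support size at most $q$. Then $n\asymp r^{1/q}$ and $n\le r$. In the null instance, $p$ is uniform on these vectors and $a_j=\frac12+z_j/4$. Here $z_j(\omega)=\omega_j$ for $j\le n$, and $z_j=0$ for $j>n$.

Fix an item $i>n$ and a set $A\subset[n]$ of size $m-1$. Let $\pi_B$ be uniform on the vectors with support exactly $B$. For $B\subset A$ with $|B|\le q$, define $\lambda_B$ by the triangular system
$$\sum_{B\supseteq B'}\lambda_B=1\qquad\text{for all }B'\subset A\text{ with }|B'|\le q .$$
Then $|\lambda_B|=O(1)$. For $\kappa=c_4/r$ with $c_4$ a small constant,
$$p'=p+\kappa\Big(\pi_A-\sum_B\lambda_B\pi_B\Big)$$
is a probability distribution on at most $r$ populations.

The distributions $p$ and $p'$ have the same moments up to degree $m$. Indeed, a monomial with an odd exponent has mean zero under every $\pi_B$. Any other monomial involves a set $B'$ of at most $q$ variables, and its mean under $\pi_B$ is $\mathbf 1[B'\subseteq B]$.

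The alternative instance uses $p'$ and sets $z_i=b\prod_{j\in A}\omega_j$, where $\kappa b=3\cdot4^m\epsilon$. For large $r$ we have $b\le1$. Since $m-1>q$, this function vanishes on the original populations.

A monomial of degree at most $m$ with an odd power of $z_i$ has mean zero unless it is $z_i\prod_{j\in A}z_j$, whose mean is $\kappa b$. A monomial with a positive even power of $z_i$ has mean at most $\kappa b^2\lesssim r\epsilon^2$ in absolute value. Thus $T(i,A)$ increases by $3\epsilon$, other slates containing $i$ change by $O(r\epsilon^2)$, and all remaining slates are unchanged.

A successful algorithm must distinguish the null from every alternative, so each transcript divergence is $\Omega(1)$. Apply (F4), with expectations under the null, and average over $(i,A)$. This gives
$$1\lesssim\frac NK\Big(\frac{\epsilon^2}{n^{m-1}}+r^2\epsilon^4\Big).$$
Since $n^{m-1}\lesssim r^2$ and $\epsilon\le r^{-2}$, the second term is at most a constant times the first. Hence $N\gtrsim Kn^{m-1}/\epsilon^2$. ∎

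## References

1. A. Bhargava, R. Ganti, R. Nowak. Active algorithms for preference learning problems with multiple populations. arXiv:1603.04118, 2016.
2. A. Bhargava, R. Ganti, R. Nowak. Active positive semidefinite matrix completion: algorithms, theory and applications. AISTATS, 2017.
3. D. Shah, D. Song, Z. Xu, Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. NeurIPS, 2020.
4. T. Sam, Y. Chen, C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. SIGMETRICS, 2023.
5. S. Stojanovic, Y. Jedra, A. Proutiere. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434, 2024.
6. D. T. Do, D. T. Nguyen. Adaptive low-rank quantum kernel acquisition under finite-shot measurements: perturbation guarantees for QSVMs. arXiv:2611.03777, 2026.
7. A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NeurIPS, 2013.
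8. C. Haselby, S. Karnik, M. Iwen. Tensor sandwich: tensor completion for low CP-rank tensors via adaptive random sampling. arXiv:2307.01297, 2023.
9. T. Schramm, B. Weitz. Symmetric tensor completion from multilinear entries and learning product mixtures over the hypercube. arXiv:1506.03137, 2015.
10. C. Cai, G. Li, H. V. Poor, Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436, 2019.
11. D. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. arXiv:1305.1818, 2013.
12. Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. Wakin, Z. Zhu. Error analysis of tensor-train cross approximation. NeurIPS, 2022.
13. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
14. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
15. A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
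16. C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.
17. E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math., 2006.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
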